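# The tangential cone condition and Hölder stability for elliptic coefficient identification in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates for the iteratively regularized Gauss–Newton method under weak source conditions rest on nonlinearity conditions such as the tangential cone condition. We determine the observation operators and data spaces for which they hold in the standard model problem, the identification of $c$ in $-\Delta u+cu=f$ with homogeneous Dirichlet data. The domain is smooth, the differential operator is positive definite, $c$ ranges over a Sobolev ball of some finite order, and the forward operator is not constant. For one smooth nonnegative source and any bounded linear observation with values in any Banach space, the tangential cone condition is equivalent to conditional Hölder stability. It is also equivalent to Hölder stable recovery of the entire state from the data. For families of experiments we prove that the derivative condition used by Kaltenbacher and Hofmann for logarithmic rates is equivalent, at a smooth solution, to Hölder stability of the linearization. We also prove that the cone condition with a constant below one excludes uniformly severe ill-posedness. The proofs use analytic continuation of the coefficient to a pole of the resolvent.

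## 1. Introduction

Let $F:\mathcal D(F)\subseteq X\to Y$ be a differentiable operator between real Banach spaces, and let

$$F(x)=y \tag{1}$$

be an ill-posed equation with a solution $x^\dagger$. Given data with $\|y-y^\delta\|\le\delta$, the iteratively regularized Gauss–Newton method (IRGNM) computes

$$x_{k+1}\in\operatorname{argmin}_x\ \|F'(x_k)(x-x_k)+F(x_k)-y^\delta\|^r+\alpha_k\|x-x_0\|^p . \tag{2}$$

Kaltenbacher and Hofmann [9] proved Hölder and logarithmic rates for this method. For their *a posteriori* parameter choice they require the tangential cone condition of Hanke, Neubauer and Scherzer [3],

$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le\eta\,\|F(\bar x)-F(x)\|,\qquad x,\bar x\in\mathcal B, \tag{3}$$

on a ball $\mathcal B$. For their *a priori* choice they require

$$\|(F'(x^\dagger+\tilde v)-F'(x^\dagger))v\|\le K\|F'(x^\dagger)v\|^{\beta_1}D(v)^{\beta_2}\|F'(x^\dagger)\tilde v\|^{\beta_3}D(\tilde v)^{\beta_4}, \tag{4}$$

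where $D(v)$ is a Bregman distance between $x^\dagger+v$ and $x^\dagger$. The logarithmic rates, which are meant for exponentially ill-posed problems, need $\beta_1=\beta_3=\frac12$ and $\beta_2=\beta_4=0$. Conditions of this kind remain central in later work, see, e.g., [5, 7, 11].

Condition (3) has been verified for many coefficient problems in which the state is observed on the whole domain [3, 10, 12]. The examples in [9, section 5] show that other norms than the usual Hilbert norms can be used, and that this pays off. For incomplete or indirect observations much less is known. There are sufficient conditions for impedance tomography [14], and range invariance is used as a substitute [1, 8]. This raises a question about the reach of the Banach space theory: for which observations, and in which norms, can (3) or (4) hold at all?

We answer it for the first example of [9], the identification of $c$ in

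$$-\Delta u+cu=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega . \tag{5}$$

Throughout, the operator in (5) is positive definite, $c$ varies in a Sobolev ball of arbitrary finite order, and $F$ is not constant.

Theorem 1 treats one smooth source $f\ge0$ and data $Bu$, where $B$ is any bounded linear map from a Sobolev space into any Banach space. It states that a cone condition holds on some ball if and only if the problem is conditionally Hölder stable, and if and only if $Bu$ determines all of $u$ in a Hölder stable way. The variants of (3) listed in section 2 thereby become equivalent, up to the order of the Sobolev space. If they fail in one data norm, they fail in every weaker norm.

Section 4 treats families of experiments, including the Dirichlet-to-Neumann map for coefficients known near the boundary. At a smooth solution, (4) with $\beta_1>0$ is equivalent to Hölder stability of $F'(x^\dagger)$ (theorem 2). For (3) with $\eta<1$ we obtain a necessary condition only: the linearizations cannot be uniformly severely ill-posed (theorem 3). Section 5 gives examples and treats the diffusion coefficient under an additional assumption on the data.

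That Hölder stability can take the place of a cone condition is known from de Hoop, Qiu and Scherzer [2]. The interpolation argument that we use for this direction follows Stefanov and Uhlmann [19]. Our contribution is the converse. The closest earlier necessary condition known to us is that (3) with $\eta<1$ makes the level sets of $F$ affine [3, proposition 2.1]. We start from a quantitative form of this fact, which gives smallness of a quadratic form about whose sign nothing is known. We then continue the coefficient analytically until the operator in (5) acquires a kernel. At that point the form becomes a multiple of a nonnegative energy, whatever the observation was.

## 2. Nonlinearity conditions and ground states

To treat the different cone conditions together, we consider, with fixed $\lambda\in[0,1]$, $\theta\in(0,1]$ and $K>0$,

$$\|F(\bar x)-F(x)-F'(x)(\bar x-x)\|\le K\,\big\|\lambda F'(x)(\bar x-x)+(1-\lambda)(F(\bar x)-F(x))\big\|^\theta,\qquad x,\bar x\in\mathcal B. \tag{6}$$

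On a ball where $F$ and $F'$ are bounded, each of the following implies (6).

- Condition (3) with any constant $\eta$. Here $\lambda=0$, and for $\eta<1$ one may also take $\lambda=1$.
- A degree of nonlinearity in the sense of Hofmann and Scherzer [4], uniform on $\mathcal B$, in which at least one of the two data terms has a positive exponent.
- The weak cone conditions of [13, 18] in Hilbert space, imposed for all pairs in $\mathcal B$, down to the inequality $\langle F'(x)(\bar x-x),F(\bar x)-F(x)\rangle\ge0$. Here $\lambda=\frac12$.

Likewise, (4) with nonnegative exponents and $\beta_1>0$ implies, for some $K>0$ and $\theta\in(0,1]$,

$$\|(F'(x)-F'(x^\dagger))v\|\le K\|F'(x^\dagger)v\|^\theta,\qquad x,\ x^\dagger+v\in\mathcal B. \tag{7}$$

So does a factorization $F'(x)=R_xF'(x^\dagger)$ with uniformly bounded $R_x$, as used in [3].

Let $\Omega\subset\mathbb R^d$ be a bounded, connected, smooth domain. We write $\|\cdot\|_s$ for the norm of $H^s=H^s(\Omega)$, where $s$ is always an integer and $H^{-1}=(H^1_0)^*$. We set $(u,v)=\int_\Omega uv$ and $(a\otimes b)v=(b,v)a$. Complexifications are bilinear, and $C$ denotes positive constants that may change from line to line.

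Fix an integer $m>d/2+1$, which may be arbitrarily large. For $s\ge m$ the space $H^s\subset C^1(\bar\Omega)$ is a Banach algebra in which functions without zeros in $\bar\Omega$ are invertible.

We call $c\in H^m$ *admissible* if $A_c=-\Delta+c$ is positive definite on $H^1_0$. The inverse $G_c:H^s\to H^{s+2}\cap H^1_0$ depends analytically on admissible $c\in H^s$. A *Sobolev ball* is a nonempty open ball of some $H^s$, $s\ge m$, consisting of admissible coefficients. Every ball around an admissible coefficient in $L^P$, $W^{k,P}$ or $C^k$ contains a Sobolev ball. Our necessary conditions therefore apply to these parameter spaces as well.

Let $e>0$ be the first Dirichlet eigenfunction of $-\Delta$. We use the interpolation and Hardy inequalities

$$\|v\|_j\le C\|v\|_0^{1-j/s}\|v\|_s^{j/s},\qquad 0\le j\le s, \tag{8}$$

$$\|v/e\|_s\le C\|v\|_{s+1},\qquad v\in H^{s+1}\cap H_0^1,\ s\ge0 . \tag{9}$$

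The second follows in boundary coordinates from $v/x_d=\int_0^1\partial_dv(x',\tau x_d)\,d\tau$ and Minkowski's inequality.

For $v\in C^1(\bar\Omega)$ vanishing on $\partial\Omega$ we write $v\gg0$ if $\inf v/e>0$. This property is open in the $C^1$ norm. By the maximum principle and Hopf's lemma, $G_cg\gg0$ whenever $c$ is admissible and $g\ge0$ is smooth and not identically zero. Finally, let

$$Z=\{z\in C^\infty(\bar\Omega):\ z=\Delta z=0\text{ on }\partial\Omega\}.$$

We also need the two-constants theorem [16, section 4.3]. If $U\subset\mathbb C$ is an open rectangle containing $[0,1]$ and $0<t_0<1$, then there is $\mu\in(0,1)$ such that

$$|\Phi(1)|\le\Big(\sup_{[0,t_0]}|\Phi|\Big)^\mu\Big(\sup_U|\Phi|\Big)^{1-\mu} \tag{10}$$

for all bounded holomorphic $\Phi$ on $U$.

The first lemma improves a Hölder exponent at the expense of smoothness.

**Lemma 1.** *Let $r\ge m$, $\gamma\in(0,1]$ and $s\ge\max\{r,\,2m+r(1-\gamma)/\gamma\}$. If a linear operator $T$ satisfies*

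$$\|h\|_0\le M\|Th\|^\gamma\|h\|_r^{1-\gamma} \tag{11}$$

*on a subspace of $H^s$, then on that subspace*

$$\|h\|_m^2\le M'\|h\|_s\|Th\|, \tag{12}$$

*where $M'$ does not depend on $T$.*

**Proof.** Normalize $\|h\|_0=1$ and write $\|h\|_s=N^s$ with $N\ge1$. By (8) and (11), $\|h\|_m^2\le CN^{2m}$ and $\|Th\|\ge N^{-r(1-\gamma)/\gamma}/C$. □

Next we show that every $\phi\in Z$ with $\phi\gg0$ is the ground state at a pole of the resolvent, and that this pole can be reached along a segment.

**Proposition 1.** *Let $c^\dagger$ be smooth and admissible, and let $\phi\in Z$, $\phi\gg0$. Put*

$$g=A_{c^\dagger}\phi,\qquad \kappa=(g,\phi)>0,\qquad k_*=-g/\phi,\qquad c_t=c^\dagger+tk_* .$$

*Then $k_*$ is smooth, $c_t$ is admissible for $0\le t<1$, and $A_{c_1}$ is nonnegative with kernel $\mathbb R\phi$. Moreover,*

$$G_{c_t}=\frac{\phi\otimes\phi}{\kappa(1-t)}+N(t),\qquad 0\le t<1, \tag{13}$$

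*where, for every $j\ge1$, $N$ is holomorphic near $[0,1]$ with values in $\mathcal L(H^j,H^j\cap H^1_0)$. For $v\in H^1$ with $(v,\phi)=0$,*

$$\|v\|_{-1}^2\le C\,(N(1)v,v). \tag{14}$$

**Proof.** Since $g$ vanishes on $\partial\Omega$, the quotient $k_*$ is smooth by (9). We have $A_{c_1}\phi=0$. A positive eigenfunction belongs to the lowest eigenvalue, which is simple, so $A_{c_1}\ge0$ with kernel $\mathbb R\phi$. Write $A=A_{c^\dagger}$ and $G=A^{-1}$. Then $A_{c_t}=(1-t)A+tA_{c_1}$ is positive definite for $0\le t<1$.

Let $\mathcal Kv=-G(k_*v)$ and $\Pi=\kappa^{-1}\phi\otimes g$. Then $A_{c_t}=A(I-t\mathcal K)$. From $\mathcal K\phi=\phi$ and $(g,\mathcal Kv)=-(\phi,k_*v)=(g,v)$ we get $\mathcal K\Pi=\Pi\mathcal K=\Pi=\Pi^2$.

Equip $H^1_0$ with the inner product $(A\,\cdot,\cdot)$. Then $\mathcal K$ is compact and self-adjoint, $\mathcal K\le I$, and $\Pi$ is the orthogonal projection onto $\ker(I-\mathcal K)$. Hence all eigenvalues of $\mathcal K_1=\mathcal K-\Pi$ are real and less than $1$. The operator $\mathcal K_1$ maps $H^j$ into $H^{j+2}\cap H^1_0$, so it is compact on $H^j$ and has the same nonzero eigenvalues there. Thus $I-t\mathcal K_1$ is invertible for $t$ near $[0,1]$, and (13) holds with

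$$N(t)=(I-t\mathcal K_1)^{-1}(I-\Pi)G .$$

If $(v,\phi)=0$, then $\Pi Gv=0$. Since $I-\mathcal K_1$ is bounded and positive definite on $H^1_0$,

$$(N(1)v,v)=\big(A(I-\mathcal K_1)^{-1}Gv,Gv\big)\ge(Gv,v)/C .$$

This gives (14). □

## 3. Characterization for a single experiment

Let $f\in C^\infty(\bar\Omega)$ with $f\ge0$ and $f\not\equiv0$, and let $S(c)=u_c=G_cf$. Then $u_c\gg0$ and

$$S'(c)h=-G_c(hu_c),\qquad \tfrac12S''(c)(h,h)=-G_c\big(h\,S'(c)h\big),\qquad S(c+h)-S(c)=S'(c)\Big(h\,\frac{u_{c+h}}{u_c}\Big). \tag{15}$$

The last identity expresses the well-known range invariance of this problem, cf. [1, 8]. For smooth $c$, the derivative $S'(c)$ maps $C^\infty(\bar\Omega)$ onto $Z$, with inverse $z\mapsto-A_cz/u_c$. We consider

$$F=B\circ S,\qquad B\in\mathcal L(H^m,Y),$$

where $Y$ is an arbitrary real Banach space. This operator is constant if and only if $B$ vanishes on $Z$.

**Theorem 1.** *If $F$ is not constant, the following assertions are equivalent.*

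*(i) Condition (6) holds on some Sobolev ball, for some $\lambda$, $\theta$ and $K$.*

*(ii) For all $c,\bar c$ in some Sobolev ball, the residual $t\mapsto\|F(\bar c+t(c-\bar c))-F(\bar c)\|$ is nondecreasing on $[0,1]$.*

*(iii) There are $M,\gamma>0$ such that $\|c-\bar c\|_0\le M\|F(c)-F(\bar c)\|^\gamma$ for all $c,\bar c$ in some Sobolev ball.*

*(iv) There are $r\ge m$, $M>0$ and $\gamma\in(0,1]$ such that*

$$\|z\|_0\le M\|Bz\|^\gamma\|z\|_r^{1-\gamma}\qquad\text{for all }z\in Z . \tag{16}$$

*(v) There is $s_0$ such that for every $s\ge s_0$, every admissible $c^\dagger\in H^s$ is the centre of an $H^s$ ball on which, for some $K$,*

$$\|F(\bar c)-F(c)-F'(c)(\bar c-c)\|\le K\|\bar c-c\|_s\,\|F(\bar c)-F(c)\| . \tag{17}$$

**Remark 1.** Assertion (iv) concerns only the linear operator $B$ and involves neither $f$ nor $c^\dagger$. Assertion (v) gives (3) with arbitrarily small $\eta$ on small balls.

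Boundedness of $B$ on some $H^m$ is no restriction. Indeed, let $c^\dagger$ be smooth and admissible, and let $z\in Z$ be small in $H^{s+3}$. Then $u_{c^\dagger}+z$ is the state of the coefficient $c^\dagger-A_{c^\dagger}z/(u_{c^\dagger}+z)$, which is close to $c^\dagger$ in $H^s$. So if $B$ is linear and $F$ is bounded near $c^\dagger$ in $H^s$, then $\|Bz\|\le C\|z\|_{s+3}$ on $Z$.

Both points in (6) must be allowed to vary. To see this, take $Bz=(A_{c^\dagger}z)(\xi)$ with $\xi\in\Omega$. Then $F(c)-F(c^\dagger)=-(c-c^\dagger)(\xi)\,u_c(\xi)$. This scalar operator satisfies (17) when one of the two points is $c^\dagger$, but (iv) fails.

**Proof.** *(iv) implies (v) and (iii).* We may assume $r\ge4$. Let $c$ be smooth and close to $c^\dagger$ in $H^r$, let $h$ be smooth, and put $z=S'(c)h$. Then $\|z\|_r\le C\|h\|_r$. From $h=(\Delta z-cz)/u_c$, (9), (8) and (16) we obtain

$$\|h\|_0\le C\|z\|_3\le C\|z\|_0^{1/4}\|z\|_4^{3/4}\le C\|F'(c)h\|^{\gamma/4}\|h\|_r^{1-\gamma/4}.$$

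By density this holds for all $h\in H^r$ and all $c$ in an $H^r$ neighbourhood of $c^\dagger$. Lemma 1 gives (12) for $T=F'(c)$, uniformly in $c$, for all $s\ge s_0(m,r,\gamma)$.

As $F'$ is locally Lipschitz continuous on $H^m$, we get with $h=\bar c-c$

$$\|F(\bar c)-F(c)-F'(c)h\|\le C\|h\|_m^2\le C\|h\|_s\|F'(c)h\| .$$

On a small $H^s$ ball this implies $\|F'(c)h\|\le2\|F(\bar c)-F(c)\|$. We obtain (17) and

$$\|\bar c-c\|_m^2\le C\|\bar c-c\|_s\|F(\bar c)-F(c)\|, \tag{18}$$

which contains (iii).

*(iii) implies (i).* Pass to a small ball of some $H^s$ with $s\ge2m$ inside the given one. By (8), the Taylor remainder is at most $C\|h\|_m^2\le C\|h\|_0$ there. This gives (6) with $\lambda=0$.

*(v) implies (ii).* Choose a ball on which (3) holds with $\eta\le1$. For $c,\bar c$ in it, put $y_1=F(c)-F(\bar c)$ and $y_2=F'(c)(c-\bar c)$. For $\varepsilon>0$,

$$\|y_1+\varepsilon y_2\|\ge(1+\varepsilon)\|y_1\|-\varepsilon\|y_1-y_2\|\ge\|y_1\| .$$

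Applying this at each point of the segment shows that the continuous function in (ii) has a nonnegative right derivative.

*(ii) implies (i).* The ball is open, so the segment from $\bar c$ to $c$ can be prolonged beyond $c$. With $y_1,y_2$ as above, the convex function $\varepsilon\mapsto\|y_1+\varepsilon y_2\|$ therefore has a nonnegative right derivative at $0$. Hence $\|y_1\|\le\|y_1+y_2\|$ and $\|y_1-y_2\|\le3\|y_1+y_2\|$. This is (6) with $\lambda=\frac12$.

*(i) implies (iv).* Let (6) hold on a ball of $H^s$, and let $c^\dagger$ be a smooth element of that ball.

*Step 1: the first derivative controls the second.* Put

$$\Psi_c(h)=\lambda h+(1-\lambda)\,h\,u_{c+h}/u_c .$$

By (9), $(c,h)\mapsto\Psi_c(h)$ is a smooth map into $H^s$ near $(c^\dagger,0)\in H^s\times H^s$. It satisfies $\Psi_c(0)=0$ and $\Psi_c'(0)=I$. By (15),

$$\lambda F'(c)h+(1-\lambda)(F(c+h)-F(c))=F'(c)\Psi_c(h).$$

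The implicit function theorem provides a ball $\mathcal B'$ around $c^\dagger$ and $\tau_0\in(0,1]$ with the following property. For $c\in\mathcal B'$, $\|k\|_s\le1$ and $0<\tau\le\tau_0$, there is $h$ with $\Psi_c(h)=\tau k$ and $\|h-\tau k\|_s\le C\tau^2$, and (6) applies to the pair $c$, $c+h$.

The Taylor remainder for this pair is $\frac12\tau^2F''(c)(k,k)+O(\tau^3)$, uniformly in $c$ and $k$. So

$$\|F''(c)(k,k)\|\le C\big(\tau^{-2}\|F'(c)k\|^\theta+\tau\big).$$

Since $\|F'(c)k\|$ is bounded, we may take $\tau$ to be a fixed small multiple of $\|F'(c)k\|^{\theta/3}$, or let $\tau\to0$ if this number vanishes. The result is

$$\|F''(c)(k,k)\|\le C\|F'(c)k\|^{\theta/3},\qquad c\in\mathcal B',\ \|k\|_s\le1. \tag{19}$$

Now let $z\in Z$ with $\|z\|_{s+3}\le1$. The function $k=(\Delta z-cz)/u_c$ satisfies $\|k\|_s\le C$ and $S'(c)k=z$. By (15) and (19),

$$\big\|BG_c\big(zA_cz/u_c\big)\big\|\le C\|Bz\|^{\theta/3}\qquad\text{for all }c\in\mathcal B'. \tag{20}$$

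The right-hand side no longer depends on $c$, which allows us to continue this estimate analytically.

*Step 2: continuation to a pole.* Let $\phi\in Z$ with $\phi\gg0$ and $B\phi\ne0$. Choose $w\in Y^*$ with $\langle w,B\phi\rangle=1$. In the notation of proposition 1, $R(t)=(1-t)G_{c_t}$ extends holomorphically to a neighbourhood of $[0,1]$, and $R(1)=\kappa^{-1}\phi\otimes\phi$.

We have $R(t)f\gg0$ for $0\le t<1$. The same holds for $t=1$, because $(f,\phi)>0$. By (9) and compactness of $[0,1]$, the function $R(t)f/e$ is invertible in the complex algebra $H^m$ for all $t$ in the closure of some open rectangle $U\supset[0,1]$. Therefore

$$\Phi_z(t)=\Big\langle w,\;BR(t)\,\frac{(z/e)\,A_{c_t}z}{R(t)f/e}\Big\rangle$$

is holomorphic on $U$, and $|\Phi_z|\le C$ there with $C$ independent of $z$.

For $0\le t<1$ the two factors $1-t$ cancel, and $\Phi_z(t)=\langle w,BG_{c_t}(zA_{c_t}z/u_{c_t})\rangle$. Choose $t_0\in(0,1)$ such that $c_t\in\mathcal B'$ for $0\le t\le t_0$. Then (20) gives $|\Phi_z|\le C\|Bz\|^{\theta/3}$ on $[0,t_0]$.

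At $t=1$ the ground state cancels as well:

$$\Phi_z(1)=\frac{\langle w,B\phi\rangle}{\kappa}\int_\Omega\phi\,\frac{z\,A_{c_1}z}{\kappa^{-1}(f,\phi)\,\phi}=\frac{(A_{c_1}z,z)}{(f,\phi)} .$$

The second eigenvalue of $A_{c_1}$ is positive, so (10) yields

$$\operatorname{dist}_{L^2}(z,\mathbb R\phi)^2\le C\,(A_{c_1}z,z)\le C\|Bz\|^{\mu\theta/3}.$$

*Step 3: two ground states.* The set of $\phi\in Z$ with $\phi\gg0$ is open in $(Z,\|\cdot\|_m)$ and contains $e$. The kernel of $B|_Z$ is a proper closed subspace. Hence step 2 applies to two linearly independent functions $\phi_1,\phi_2$. Since

$$\|z\|_0\le C\big(\operatorname{dist}_{L^2}(z,\mathbb R\phi_1)+\operatorname{dist}_{L^2}(z,\mathbb R\phi_2)\big),$$

there is $\gamma\in(0,1]$ with $\|z\|_0\le C\|Bz\|^\gamma$ whenever $\|z\|_{s+3}\le1$. By homogeneity, this is (16) with $r=s+3$. □

The theorem also determines what a change of the data space can achieve.

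**Corollary 1.** *Let $B\in\mathcal L(H^m,Y)$, and let $L$ be a linear map from the range of $B$ into a Banach space $\tilde Y$. Assume that $LB$ is bounded on some Sobolev space, and that $LB\circ S$ is not constant and satisfies (6) on a Sobolev ball. Then $B$ is injective on $Z$. If $L$ is bounded, then $B\circ S$ itself has all the properties of theorem 1.*

**Proof.** By theorem 1, (16) holds for $LB$. This forces injectivity of $B$ on $Z$. For bounded $L$ it implies (16) for $B$. □

Conversely, if $B$ is injective on $Z$, then (16) holds for the norm $Bz\mapsto\|z\|_0$ on $B(Z)$. So a norm with the cone condition exists exactly for injective observations. Unless the original norm already has the property, no such norm is controlled by the original noise level.

## 4. Results for families of experiments

Fix a smooth admissible $c^\dagger$ and put $G=G_{c^\dagger}$. Let $V$ be either $C^\infty(\bar\Omega)$ or $C_c^\infty(\omega)$, where $\omega$ is a nonempty open set with $\bar\omega\subset\Omega$. Let $X_s$ be the closure of $V$ in $H^s$. In this section a *ball* is an open ball of $c^\dagger+X_s$, $s\ge m$, which is centred at $c^\dagger$ and consists of admissible coefficients.

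The effect of $c$ on all experiments is described by the transition operator of scattering theory,

$$\mathcal T(c)=k-kG_ck,\qquad k=c-c^\dagger, \tag{21}$$

where functions act by multiplication. It satisfies $G_c=G-G\mathcal T(c)G$. We consider forward operators of the form

$$F(c)=F(c^\dagger)+\mathcal M(\mathcal T(c)),\qquad \mathcal M\in\mathcal L(\mathcal E,Y),\quad \mathcal E=\mathcal L(H^{m+1}\cap H^1_0,\,H^m), \tag{22}$$

with an arbitrary real Banach space $Y$. Two instances are the following.

(a) Let $f_1,\dots,f_J$ be smooth sources of any sign, and let $F(c)=B(G_cf_1,\dots,G_cf_J)$ with $B\in\mathcal L((H^m)^J,Y)$.

(b) Let $d\ge2$, $V=C_c^\infty(\omega)$ and $F(c)=B(\Lambda_c-\Lambda_{c^\dagger})$. Here $\Lambda_c$ is the Dirichlet-to-Neumann map of $A_c$, and $B$ is bounded from $\mathcal L(H^{-j}(\partial\Omega),H^j(\partial\Omega))$ to $Y$ for some $j\ge0$. The form (22) follows from Green's formula,

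$$\langle(\Lambda_c-\Lambda_{c^\dagger})p_1,p_2\rangle=(\mathcal T(c)\chi v_1,\chi v_2),$$

where $v_i$ solves $-\Delta v_i+c^\dagger v_i=0$ with boundary values $p_i$, and $\chi\in C_c^\infty(\Omega)$ equals $1$ on $\omega$.

**Proposition 2.** *Let $F$ be of the form (22) and not constant. Then there are $w\in Y^*$ and a function $\phi$ as in proposition 1, with $k_*\in V$, such that the following holds. Put $X^\circ=\{h\in X_m:(h,\phi^2)=0\}$. The forms*

$$L_t(h)=(1-t)^2\langle w,F'(c_t)h\rangle\ \text{ on }X_m,\qquad Q_t(h,\tilde h)=(1-t)^2\langle w,F''(c_t)(h,\tilde h)\rangle\ \text{ on }X^\circ$$

*extend to bounded holomorphic families on a rectangle $U\supset[0,1]$. For some $b\ne0$,*

$$L_1(h)=b\,(h,\phi^2)\ \text{ on }X_m,\qquad \|h\|_0^6\le C\|h\|_m^4\,|Q_1(h,h)|\ \text{ on }X^\circ . \tag{23}$$

**Proof.** We first find $g\in eV$ with $Gg\gg0$ and $\mathcal M(g\otimes g)\ne0$. The set of $g\in eV$ with $Gg\gg0$ is nonempty and open in $(eV,\|\cdot\|_m)$. If the quadratic map $g\mapsto\mathcal M(g\otimes g)$ vanished on this set, it would vanish on $eV$. It thus suffices to show that $\mathcal T=\mathcal T(c)$ lies in the closed span in $\mathcal E$ of $\{g\otimes g:g\in eV\}$ whenever $c-c^\dagger\in V$, for then $F$ would be constant.

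The space $H=H^m\cap H^1_0$ is compactly embedded in $L^2$. It therefore has an orthogonal basis that is also orthogonal in $L^2$. The associated finite rank projections $J_n$ are symmetric in $L^2$ and converge to the identity uniformly on compact subsets of $H$.

Choose $\chi\in V$ equal to $1$ on the support of $c-c^\dagger$. The operator $\mathcal T$ is bounded on $H$, and bounded subsets of $H^{m+1}\cap H_0^1$ are relatively compact in $H$. Hence

$$\chi J_n\mathcal TJ_n\chi\to\chi\mathcal T\chi=\mathcal T\quad\text{in }\mathcal E .$$

Since $\mathcal T$ is symmetric, each operator on the left is a linear combination of terms $\chi v\otimes\chi v$ with $v\in H$. Each $\chi v$ is an $H^m$ limit of elements of $eV$. This proves the existence of $g$.

Put $\phi=Gg$. Then $\phi\in Z$ and $k_*=-g/\phi\in V$. Choose $w$ such that $b=\kappa^{-2}\langle w,\mathcal M(g\otimes g)\rangle\ne0$. Differentiation of (21) gives

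$$\mathcal T'(c)h=(I-kG_c)\,h\,(I-G_ck),\qquad \mathcal T''(c)(h,h)=-2(I-kG_c)\,hG_ch\,(I-G_ck).$$

By (13), $P(t)=(1-t)(I-tk_*G_{c_t})$ and its transpose $P^\top(t)=(1-t)(I-tG_{c_t}k_*)$ are holomorphic near $[0,1]$ with values in $\mathcal L(H^m)$. Moreover, $P(1)=\kappa^{-1}g\otimes\phi$. The identity $(1-t)^2\mathcal T'(c_t)h=P(t)hP^\top(t)$ now proves the assertions about $L_t$.

Similarly,

$$(1-t)^2\mathcal T''(c_t)(h,h)=-2P(t)\,hN(t)h\,P^\top(t)-\frac{2}{\kappa(1-t)}\,\big(P(t)(h\phi)\big)\otimes\big(P(t)(h\phi)\big).$$

For $h\in X^\circ$ we have $P(1)(h\phi)=0$, so the last term is holomorphic and vanishes at $t=1$. By polarization, $Q_t$ extends holomorphically, and

$$Q_1(h,h)=-2b\,\big(N(1)(h\phi),h\phi\big).$$

By (14), $v=h\phi$ satisfies $\|v\|_{-1}^2\le C|Q_1(h,h)|$. The inequalities $\|v\|_0^2\le C\|v\|_{-1}\|v\|_1$ and $\|v\|_1^2\le C\|v\|_0\|v\|_2$ give $\|v\|_1^3\le C\|v\|_{-1}\|v\|_2^2$. Finally, $\|h\|_0\le C\|v\|_1$ by (9), and $\|v\|_2\le C\|h\|_m$. This proves (23). □

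**Theorem 2.** *Let $F$ be of the form (22) and not constant. The following assertions are equivalent.*

*(i) Condition (7) holds at $c^\dagger$ on some ball, for some $\theta$ and $K$.*

*(ii) The operator $T=F'(c^\dagger)$ satisfies (11) on $X_r$, for some $r\ge m$, $M>0$ and $\gamma\in(0,1]$.*

*(iii) For all sufficiently large $s$ and small $\rho$, condition (4) holds at $c^\dagger$ on the ball of radius $\rho$ in $c^\dagger+X_s$, with $\beta_1=\beta_3=\frac12$, $\beta_2=\beta_4=0$ and $K=O(\rho)$.*

**Proof.** Assume (ii). Lemma 1 gives, for $\|v\|_s,\|\tilde v\|_s\le\rho$,

$$\|(F'(c^\dagger+\tilde v)-T)v\|\le C\|v\|_m\|\tilde v\|_m\le C\rho\,\|Tv\|^{1/2}\|T\tilde v\|^{1/2}.$$

This is (iii), which in turn implies (i).

Now let (i) hold on a ball of $c^\dagger+X_s$. Let $h\in X_s$ with $\|h\|_s\le1$, and put $\varepsilon=\|Th\|\le C$. By (7), $\|F'(c)h\|\le C\varepsilon^\theta$ on the ball. Applying (10) to $t\mapsto L_t(h)$ yields

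$$|(h,\phi^2)|\le C\varepsilon^{\mu\theta}.$$

Fix $h_0\in V$ with $(h_0,\phi^2)=1$ and put $h^\circ=h-(h,\phi^2)h_0\in X^\circ$. Then $\|h^\circ\|_s\le C$, and $\|F'(c)h^\circ\|\le C\varepsilon^{\mu\theta}$ for all $c$ near $c^\dagger$. The expansion

$$F'(c+\tau h^\circ)h^\circ-F'(c)h^\circ=\tau F''(c)(h^\circ,h^\circ)+O(\tau^2),$$

optimized over small $\tau>0$, gives $\|F''(c)(h^\circ,h^\circ)\|\le C\varepsilon^{\mu\theta/2}$ on a smaller ball.

We apply (10) once more, to $t\mapsto Q_t(h^\circ,h^\circ)$. With (23) it gives $\|h^\circ\|_0^6\le C\varepsilon^{\mu'\mu\theta/2}$ for some $\mu'>0$. Hence $\|h\|_0\le C\varepsilon^\gamma$ for some $\gamma\in(0,1]$, and (ii) follows by homogeneity. □

For the cone condition we measure ill-posedness by the Gelfand numbers

$$\sigma_n(T)=\inf\{\|T|_W\|:\ W\subseteq X_s\text{ a closed subspace of codimension}<n\}.$$

These are the singular values when $Y$ is a Hilbert space and $T$ is compact.

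**Theorem 3.** *Let $F$ be of the form (22) and not constant. Assume that (3) holds with $\eta<1$ on a ball $\mathcal B$ of $c^\dagger+X_s$, or more generally that (6) holds there with $\lambda=1$. Then there are $C,\nu>0$ such that*

$$\sup_{c\in\mathcal B}\sigma_n(F'(c))\ge n^{-\nu}/C\qquad\text{for all }n\ge1 .$$

**Proof.** For $\lambda=1$ the derivation of (19) applies with $\Psi_c$ replaced by the identity. So (19) holds on a smaller ball $\mathcal B'$. Take $\phi$ and $Q_t$ from proposition 2, and choose $t_0\in(0,1)$ with $c_t\in\mathcal B'$ for $0\le t\le t_0$.

Consider $4n+1$ disjointly supported translates in $V$ of a fixed bump function, rescaled to a diameter proportional to $n^{-1/d}$. Their span contains a subspace $W_n\subset X^\circ$ of dimension $4n$, and

$$\|h\|_s\le Cn^{s/d}\|h\|_0\qquad\text{on }W_n . \tag{24}$$

Let $\Phi(t)$ be the determinant of $Q_t$ in an $H^s$-orthonormal basis of $W_n$. It is holomorphic on $U$, and $|\Phi|\le C^n$ there. By (23) and (24), every eigenvalue of $Q_1$ on $W_n$ has modulus at least $n^{-6s/d}/C$. Therefore

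$$|\Phi(1)|\ge(n^{-6s/d}/C)^{4n}.$$

Let $\varepsilon>\sup_{c\in\mathcal B'}\sigma_n(F'(c))$ and $t\in[0,t_0]$. By (19), $|Q_t(h,h)|\le C\varepsilon^{\theta/3}\|h\|_s^2$ on a subspace of $W_n$ of codimension less than $n$. By the min–max principle, fewer than $n$ eigenvalues exceed $C\varepsilon^{\theta/3}$, and fewer than $n$ lie below $-C\varepsilon^{\theta/3}$. At least $2n$ eigenvalues lie in between, so $|\Phi(t)|\le C^n\varepsilon^{2n\theta/3}$.

Inserting these bounds into (10) and taking $n$th roots gives $n^{-24s/d}\le C\varepsilon^{2\mu\theta/3}$. □

**Corollary 2.** *Let $V=C_c^\infty(\omega)$. Consider either case (b), or case (a) with $B$ vanishing on all tuples supported in a fixed neighbourhood of $\bar\omega$. If $F$ is not constant, then neither (3) with $\eta<1$ nor (7) holds on any ball, whatever the space $Y$.*

**Proof.** In case (a), choose cut-off functions $\chi,\tilde\chi$ supported in the given neighbourhood, with $\chi=1$ on $\omega$ and $\tilde\chi=1$ near the support of $\chi$. We may take

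$$\mathcal M(E)=-B\big(((1-\tilde\chi)G\chi EGf_j)_{j=1}^J\big).$$

By local elliptic regularity, this map factors boundedly through $(H^l)^J$ for every $l\ge m$. In case (b), $\mathcal M$ likewise factors through integral kernels in $H^l(\partial\Omega\times\partial\Omega)$ for every large $l$.

In dimension $d'$, the Gelfand numbers of the embedding $H^l\to H^{l_0}$ are $O(n^{-(l-l_0)/d'})$. So for each $s$, $\sigma_n(F'(c))$ decays faster than any power of $n$, uniformly for $c$ near $c^\dagger$. This contradicts the conclusion of theorem 3. By (24), it also contradicts assertion (ii) of theorem 2. □

## 5. Two parameter identification examples

Our first example is (5) with one smooth source $f\ge0$, $f\not\equiv0$. Theorem 1 reduces the cone condition to the linear inequality (16), which is usually easy to decide.

Extend $z\in Z$ by zero to an element of $H^1(\mathbb R^d)$. By interpolation, (16) holds whenever $\|z\|_{H^{-a}(\mathbb R^d)}\le C\|Bz\|$ for some $a\ge0$. For $L^2$ data this covers convolution with an integrable kernel whose Fourier transform is bounded below in modulus by a power of $1+|\xi|$. It also covers the Radon transform, with $a=(d-1)/2$ [15, theorem II.5.1].

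On the other hand, (16) fails if $B$ annihilates some nonzero test function. Examples are boundary flux data, finitely many measurements, and observation on a subdomain that is not dense. In these cases no norm on the data gives a cone condition for a nonconstant $F$.

Inequality (16) also fails for Gaussian blurring and for the limited angle Radon transform with $L^2$ data, although both are injective. To see this, take $z_n(x)=\chi(x)\cos(n\,\xi\cdot x)$ with $0\ne\chi\in C_c^\infty(\Omega)$ and a unit vector $\xi$. In the second case choose $\xi$ such that $\pm\xi$ lie outside the closed set of measured directions. Then $\|Bz_n\|$ decays faster than any power of $n$, while $\|z_n\|_0$ has a positive limit and $\|z_n\|_r=O(n^r)$. By corollary 1, no weaker norm helps.

When (16) holds, take $X=H^s$ with $s\ge s_0$, and let $\mathcal D(F)$ be a small closed ball around an admissible solution. Then (3) holds with an arbitrarily small constant, and $F$ is weakly sequentially continuous because $H^s$ is compactly embedded in $H^m$. These are the requirements on $F$ in [9, proposition 3 and theorem 2]. By (18), any iterate in the ball with residual at most $\tau\delta$ has an $H^m$ error of order $O(\delta^{1/2})$. No source condition is needed for this.

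The second example of [9] is the identification of $a$ in

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega .$$

The map $S:a\mapsto u$ is analytic from $\{a\in H^m:\min a>0\}$ to $H^{m+1}$. We have no counterpart of proposition 1 for this equation. An equivalence nevertheless holds if the dissipated power $(f,u)$ can be read off from the data.

**Proposition 3.** *Let $f$ and $a^\dagger$ be smooth and positive on $\bar\Omega$, and let $F=B\circ S$ with $B\in\mathcal L(H^m,Y)$. Assume that $\langle w,Bz\rangle=(f,z)$ for some $w\in Y^*$ and all $z\in H^m\cap H^1_0$. The following assertions are equivalent.*

*(i) Condition (6) with $\lambda=1$ holds on an $H^s$ ball around $a^\dagger$ for some $s\ge m$.*

*(ii) For some $r\ge m$, $M>0$ and $\gamma\in(0,1]$, inequality (11) holds on $H^r$ for $T=F'(a)$ and all $a$ in an $H^r$ ball around $a^\dagger$.*

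*(iii) For all sufficiently large $s$, (17) holds on an $H^s$ ball around $a^\dagger$.*

**Proof.** That (ii) implies (iii) follows from lemma 1 as in the proof of theorem 1. Assertion (iii) gives (3) with $\eta<1$ on a small ball, and hence (i).

Assume (i). Let $a$ and $\bar a=a+h$ be near $a^\dagger$ in $H^s$, and put $u=S(a)$ and $z=S(\bar a)-u$. Then $-\nabla\cdot(\bar a\nabla z)=\nabla\cdot(h\nabla u)$. Testing the equations for $z$ and $S'(a)h$ with $u$, and the equation for $z$ with $z$, gives

$$\langle w,F(\bar a)-F(a)-F'(a)h\rangle=-\int_\Omega h\,\nabla u\cdot\nabla z=\int_\Omega\bar a\,|\nabla z|^2 .$$

Hence $\|z\|_1^2\le C\|F'(a)h\|^\theta$.

To recover $h$ from $z$ we use a standard transport estimate, cf. [6, 17]. With $\zeta=h/a$, and since $\partial_nu\le0$ on $\partial\Omega$,

$$-\int_\Omega\zeta\,\nabla\cdot(h\nabla u)=\frac12\int_\Omega f\zeta^2-\frac12\int_{\partial\Omega}a\,\partial_nu\,\zeta^2\ge\frac12\int_\Omega f\zeta^2 .$$

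As $\|z\|_3$ is bounded, we obtain

$$\|h\|_0\le C\|z\|_2\le C\|z\|_1^{1/2}\le C\|F'(a)h\|^{\theta/4}$$

for all $h$ in a fixed small ball of $H^s$. Homogeneity gives (ii). □

## 6. Conclusions and remarks

For the potential problem with one nonnegative source, the cone condition on Sobolev balls is equivalent to Hölder stability, in every Banach data space in which the forward operator is not constant. The convergence theory built on it therefore extends to all observations that determine the state with a finite loss of derivatives, provided the penalty has sufficiently high order. It does not extend to observations that violate (16), and passing to a weaker data norm cannot change this.

These statements concern the hypotheses of the convergence theory. They do not assert that the IRGNM diverges when the hypotheses fail. Nor do they cover finite dimensional or analytic parameter spaces, or nonlinear transformations of the data.

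Two questions are left open. For families of experiments, we do not know whether (3) implies Hölder stability, rather than only the bound of theorem 3. For the diffusion coefficient, we do not know whether the assumption on the dissipated power in proposition 3 can be removed.
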